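\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{mathpazo}

\newtheorem{prp}{Proposition}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}{\textrm{(IP)}}
\newcommand{\ipz}{\textrm{(IP+}z\textrm{)}}

\title{A short convex hull proof for fixed-charge transportation on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angulo and Van Vyve showed that, on a tree, linked formulations of the single-node flow sets describe the convex hull of the fixed-charge transportation problem. We give a short, self-contained proof. Read from the root downwards, each equation of their formulation splits a known quantity among new variables. Such a step replaces a polytope by one of its faces or by the convex hull of affine copies of it, and so preserves integrality. The proof needs no dynamic program, duality, flow decomposition or gluing lemma.
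\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph with a nonnegative integer capacity $b_i$ at each node $i$. We identify the edges $(i,j)$ and $(j,i)$ and put $a_{ij}:=\min\{b_i,b_j\}$. With unit costs $p$ and fixed costs $q$, the fixed-charge transportation problem is
\begin{align}
\ip\qquad \min\quad & p^\top x+q^\top y \nonumber\\
\textrm{s.t.}\quad & \sum_{j:\,(i,j)\in E}x_{ij}\leq b_i && i\in V \label{cap}\\
& 0\leq x_{ij}\leq a_{ij}y_{ij},\quad y_{ij}\in\{0,1\} && (i,j)\in E. \label{vub}
\end{align}
We write $S$ for its feasible set, and $S':=\{(x,y)\in S:\ y\leq x\}$ for the variant in which an open edge carries at least one unit. The unary expansion $\ipz$ adds binary variables $z_{ijl}$, $0\leq l\leq a_{ij}$, subject to
\begin{equation}\label{unary}
x_{ij}=\sum_{l}l\,z_{ijl},\qquad y_{ij}\geq\sum_{l\geq1}z_{ijl},\qquad \sum_l z_{ijl}=1\qquad (i,j)\in E.
\end{equation}

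Valid inequalities for a single node are given in \cite{PVW}, and the convex hull for a path is described in \cite{VV}. For a tree, Angulo and Van Vyve \cite{AV} link network formulations of the single nodes into a polytope $Q_{SN}$ of pseudo-polynomial size. Their main theorem \cite[Proposition~3]{AV} is that this gives an extended formulation of the convex hull. In particular, it is enough to convexify $\ipz$ one node at a time. To prove it, they set up a dynamic program, express it as a linear program, pass to the dual, and map $Q_{SN}$ into the dual polyhedron.

We prove the theorem by putting the equations of $Q_{SN}$ in triangular order. Section~\ref{integrality} contains two elementary facts, both known and both proved in a few lines. Section~\ref{formulations} gives the order, deduces the theorem for $S$ and for $S'$, and compares the argument with the other available ones. We do not revisit the separate hardness result or the experiments of \cite{AV}.

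\section{Integrality Results}\label{integrality}

A polytope, possibly empty, is \emph{integral} if it is the convex hull of its integer points.

\subsection{Triangular systems}

Call a list of equations \emph{triangular} if it has the form
$$\sum_{s\in W_t}w_s=h_t\qquad t=1,\ldots,m,$$
where the sets $W_1,\ldots,W_m$, some of which may be empty, partition the variables, and each $h_t$ is either the constant $1$ or a sum of variables from $W_1\cup\cdots\cup W_{t-1}$.

\begin{prp}\label{triangular}
The nonnegative solutions of a triangular list form an integral polytope.
\end{prp}
\begin{proof}
We use induction on $m$, starting from a single point for $m=0$. Let $R$ be the integral polytope given by the first $m-1$ equations, in the variables $u$ outside $W_m$. Note that $h_m\geq0$ on $R$. If $W_m$ is empty, the last equation reads $h_m(u)=0$ and defines a face of $R$, which is integral. Otherwise, for each $u\in R$ the new variables range over $\conv\{h_m(u)e_s:\ s\in W_m\}$, where the $e_s$ are unit vectors. The solution set is therefore the convex hull of the images of $R$ under the maps
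$$u\longmapsto(u,\,h_m(u)e_s)\qquad s\in W_m.$$
These maps are affine and send integer points to integer points.
\end{proof}

For nonempty $W_m$, this step is the \emph{scaled extension} of Farina et al.\ \cite{FLFS}, and the induction is the one that Farina and Sandholm \cite[Lemma~1 and Theorem~4]{FS} apply to correlation plans in extensive-form games; see also \cite[Proposition~1]{KP}. The statement itself belongs to the older theory of Leontief substitution systems \cite{Ve,JMRW}.

\subsection{Trees}

The flows in $\ip$ are continuous, whereas $\ipz$ and $Q_{SN}$ encode integer flows. The usual alternating path argument shows that nothing is lost, a point left implicit in \cite{AV}.

\begin{prp}\label{intflow}
If $G$ is a tree, then $\conv(S)$ and $\conv(S')$ are integral polytopes.
\end{prp}
\begin{proof}
Each of $S$ and $S'$ is a finite union of polytopes, so it suffices to show that a feasible $(x,y)$ with fractional $x$ is not a vertex. Take a maximal path of edges with fractional flow. As $G$ has no cycle, each end of the path meets exactly one such edge, so (\ref{cap}) is slack there. For fixed $y$ all bounds on $x$ are integers. Hence adding $\varepsilon$ and $-\varepsilon$ alternately along the path preserves feasibility for small $\varepsilon$ of either sign.
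\end{proof}

\section{Extended Formulations}\label{formulations}

From now on $G$ is a tree rooted at node $1$, and $\rho(i)$ is the parent of $i$. The root has a dummy parent $\rho(1)=0$, with $a_{10}=0$. We first recall the formulation of \cite{AV}.

The \emph{list} of node $i$ consists of its children in a fixed order, followed by $\rho(i)$. For a child $j$, let $j^+$ be the next entry. Each entry $j$ has a \emph{block} $F_{ij}$ of variables $f_{ijk'k}$, indexed by the integers $0\leq k'\leq k\leq b_i$ with $k-k'\leq a_{ij}$, and with $k'=0$ if $j$ is the first entry. The variable $f_{ijk'k}$ indicates that edge $(i,j)$ raises the running total of the flow at $i$ from $k'$ to $k$. Sums run over existing variables only. The polytope $Q_{SN}$ consists of all $f\geq0$ such that
\begin{align}
\sum_{k'}f_{ijk'k}&=\sum_{k''}f_{ij^+kk''} && j\textrm{ a child of }i\in V,\ 0\leq k\leq b_i \label{flow}\\
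\sum_{k',k}f_{i\rho(i)k'k}&=1 && i\in V \label{unit}\\
\sum_{k-k'=l}f_{jik'k}&=\sum_{k-k'=l}f_{ijk'k} && j\textrm{ a child of }i\in V,\ 0\leq l\leq a_{ij}. \label{link}
\end{align}
The original variables are recovered through
$$z_{ijl}(f):=\sum_{k-k'=l}f_{ijk'k},\qquad x_{ij}(f):=\sum_l l\,z_{ijl}(f),\qquad y_{ij}(f):=\sum_{l\geq1}z_{ijl}(f).$$

One detail of the statement needs care. The projection used in \cite{AV} is $f\mapsto(x(f),y(f))$, and it always gives $y(f)\leq x(f)$. It thus corresponds to $S'$, which is the convention of the bipartite model in that paper. The set $S$ also allows open edges without flow, so for $S$ we must bound $y$ as in (\ref{unary}) and use
$$Q_{SN}^+:=\{(f,y):\ f\in Q_{SN},\ y(f)\leq y\leq\ones\}.$$
We treat both versions.

\begin{prp}\label{order}
$Q_{SN}$ and $Q_{SN}^+$ are integral polytopes.
\end{prp}
\begin{proof}
Summing (\ref{flow}) over $k$ and (\ref{link}) over $l$ shows that all blocks have the same total. We may therefore drop (\ref{unit}) for $i\neq1$.

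Write first equation (\ref{unit}) for $i=1$, whose left-hand side introduces $F_{10}$. Then visit the nodes, parents before children. At node $i$, for each child $j$ from the last to the first, write
\begin{itemize}
\item the equations (\ref{flow}), whose left-hand sides partition $F_{ij}$ and whose right-hand sides use only $F_{ij^+}$;
\item the equations (\ref{link}), whose left-hand sides partition $F_{ji}$ and whose right-hand sides use only $F_{ij}$.
\end{itemize}
Each block is introduced exactly once, and $F_{i\rho(i)}$ is introduced before $i$ is visited. The list is thus triangular, and Proposition~\ref{triangular} applies.

For $Q_{SN}^+$, substitute $y=\ones-r$. Since $y_{ij}(f)=1-z_{ij0}(f)$, the bounds on $y_{ij}$ become $r_{ij}+r'_{ij}=z_{ij0}(f)$ with new variables $r_{ij},r'_{ij}\geq0$. Appending these equations keeps the list triangular.
\end{proof}

The theorem of \cite{AV} now follows by comparing integer points.

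\begin{prp}\label{main}
$Q_{SN}$ and $Q_{SN}^+$ are extended formulations for $\conv(S')$ and $\conv(S)$, respectively:
\begin{align*}
\conv(S')&=\{(x(f),y(f)):\ f\in Q_{SN}\},\\
\conv(S)&=\{(x(f),y):\ (f,y)\in Q_{SN}^+\}.
\end{align*}
\end{prp}
\begin{proof}
For nonnegative integer $f$, equations (\ref{flow}) and (\ref{unit}) at node $i$ say that each block of $i$ selects one pair $(k',k)$, and that each pair starts where the previous one ends. Such selections are exactly the running totals of integer flows $0\leq x_{ij}\leq a_{ij}$ with $\sum_j x_{ij}\leq b_i$. Equations (\ref{link}) say that both ends of an edge give it the same flow.

Hence, as $f$ ranges over the integer points of $Q_{SN}$, the vector $x(f)$ ranges over the integer vectors $0\leq x\leq a$ satisfying (\ref{cap}), and $y(f)$ is the indicator of its support. The integer points of $Q_{SN}$ and $Q_{SN}^+$ are therefore mapped onto those of $S'$ and $S$, respectively. Now take convex hulls, using Propositions~\ref{intflow} and~\ref{order}.
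\end{proof}

Since both formulations have pseudo-polynomial size, we also recover the pseudo-polynomial solvability of $\ip$ on trees.

We finally derive the form of the theorem that concerns $\ipz$. Let $Z$ be the feasible set of $\ipz$. Let $Z_i$ be its single-node relaxation at $i$: it has the variables of the edges at $i$, constraints (\ref{vub}) and (\ref{unary}) with binary $z$ for these edges, and constraint (\ref{cap}) for $i$. Let $C$ be the set of all $(x,y,z)$ whose restriction to the edges at $i$ lies in $\conv(Z_i)$ for every $i\in V$.

\begin{prp}
$C=\conv(Z)$, and this set projects onto $\conv(S)$.
\end{prp}
\begin{proof}
The set $C$ is convex and contains $Z$. Conversely, let $(x,y,z)\in C$. Each point of $Z_i$ is encoded by its running totals, as above. Averaging these encodings at each node gives a vector $f\geq0$ that satisfies (\ref{flow}) and (\ref{unit}), and for which both sides of (\ref{link}) equal $z_{ijl}$. As (\ref{unary}) and $y\leq\ones$ hold on $C$, we have $(f,y)\in Q_{SN}^+$ and $(x,y,z)=(x(f),y,z(f))$. This linear map sends the integer points of $Q_{SN}^+$ into $Z$, so $(x,y,z)\in\conv(Z)$ by Proposition~\ref{order}. The last claim follows from Proposition~\ref{intflow}, because $Z$ projects onto the integer points of $S$.
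\end{proof}

We close by comparing proofs. Proposition~\ref{intflow} and the reading of the integer points are common to all of them. They differ in how they deal with the fractional points of $Q_{SN}$.

The proof in \cite{AV} follows the dynamic programming paradigm of Martin, Rardin and Campbell \cite{MRC}. It requires a recursion, two auxiliary linear programs and a map between formulations. The shortest alternative we know from the literature has two layers. One first shows, by flow decomposition or total unimodularity, that the system at each node is integral. One then joins the nodes by induction with Margot's gluing lemma \cite{Ma,CP,KKT}, which is proved by decomposing a point on both sides of an edge and pairing the two decompositions. The junction tree theorem \cite{WJ} is the probabilistic form of gluing: it builds a joint distribution from conditional ones and then verifies its marginals.

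Here Proposition~\ref{triangular} replaces both layers. Once the linking equations (\ref{link}) are read from parent to child, they are of the same kind as the conservation equations (\ref{flow}). The single nodes then need no separate treatment, and there are no decompositions to pair and no weights to compute. Our contribution is this direct reading of $Q_{SN}$ as a triangular system.

\end{document}
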